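# Room to Retreat: How Fast Can Players Learn Over Multiple Tug-of-War Games?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider $N$ players who must divide themselves among $K$ Tug-of-War games, $2\le K<N$, so that each meets a Quality of Service target. The Meta Tug-of-Peace algorithm of Chandak, Bistritz and Bambos is guaranteed to find such a division, but with no time bound. We bound the best possible number of timesteps, assuming that the targets are feasible with slack and that each reward is Lipschitz and depends only on the player's own game. Up to polynomial factors, the answer is $2^N$ for every $K$, and it is $2^{N-K}$ for interchangeable games such as identical radio channels. If the games are interchangeable and $K_0\ge2$ of them would suffice, leaving $j=K-K_0$ spare, the answer is $\min\{K_0,j\}^{(1+o(1))(N-K)/j}$ as $j\to\infty$. The lower bounds hold for a central server with noiseless observations. They are attained by a distributed algorithm that tolerates bounded noise and uses one broadcast bit per game switch, with exponential local computation. In contrast, Meta Tug-of-Peace with fixed parameters needs $K_0^{2N}/N^{O(1)}$ timesteps on an explicit power control game, for any fixed number of spare channels.

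## I. INTRODUCTION

Agents that share a network often make two decisions: which resource to use, and how hard to use it. A transmitter selects a channel and a power, and a robot selects a task and an effort. Chandak, Bistritz and Bambos [1] model this as a *Meta Tug-of-War* (Meta-ToW) game. Each player joins one of $K$ games, and a larger action lowers the rewards of the other players in that game. The goal is to give every player its Quality of Service (QoS) target.

Their Meta Tug-of-Peace (Meta-ToP) algorithm raises the actions of unsatisfied players. When an action reaches its upper limit, a one-bit signal makes the players reset and switch games at random. The guarantee in [1] is that switching stops almost surely, and better switching mechanisms are left as an open direction. We ask how much better they can be.

The answer depends on how much room the players have. We call the games *interchangeable* if they are copies of one game in which a player with zero action has no effect. If the targets can be met using only $K_0\ge2$ of these games, the other $j=K-K_0$ are *spare*. For local Lipschitz rewards with a fixed slack (Assumptions 1 and 2), the minimax convergence time is as follows, up to factors polynomial in $N$.

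| Games | Minimax convergence time |
|---|---|
| Not necessarily interchangeable | $2^N$ |
| Interchangeable, $j=0$ | $2^{N-K}$ |
| Interchangeable, $j\ge1$ | at most $1.71^N$ |
| Interchangeable, $j\to\infty$ | $\min\{K_0,j\}^{(1+o(1))(N-K)/j}$ |

For every $j$, we determine the exponent up to an absolute constant factor and an additive $O(\ln N)$. For fixed $K_0$, one spare game already gives an exponential speedup. Polynomial time requires far more: even if two games would suffice, it is possible only when $K=\Omega(N/\ln N)$.

The main step is to identify one combinatorial quantity, the *switching number*, that gives both the lower and the upper bound. We then estimate this quantity. Finally, we show that Meta-ToP is exponentially slower than the optimum. With fixed $K$ and fixed switching probabilities, it makes $K_0^N/N^{O(1)}$ switches in an ordinary power control game.

### A. Related Work

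Single Tug-of-War games were introduced in [2] and extended to multiple games in [1]. The analysis of switching in [1] uses only the fact that all $K^N$ configurations keep being tried. QoS learning in general discrete games is studied in [3], and randomized switching for constraint satisfaction in [4]. Our hard interchangeable instances use standard interference functions in the sense of Yates [5], so each single game lies in a classical tractable class.

Hiding a set from an oracle is a well-known source of exponential lower bounds [6]. It has been applied to splitting a set into two feasible parts [7], and a related argument gives communication bounds for allocation [8]. The counting behind our case $K=2$ is this classical argument. Here it must be carried out with smooth real-valued rewards, and against algorithms that may use spare games.

Our algorithm is a form of candidate elimination, as in the halving algorithm [9] and the trial-and-error model of Bei, Chen and Zhang [10]. The link between slow elimination and a lower bound follows the idea of Angluin's approximate fingerprints [11].

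For known inputs, set partitioning can be solved in $2^NN^{O(1)}$ time [12]. Trade-offs between exponential time and approximation appear in [12]–[14], with tight oracle bounds for subset problems in [14]. From the coloring literature we borrow the greedy removal of large feasible sets [12] and the use of a maximal matching when $N-K$ is small [15]. The upper bound for $j=0$ uses a theorem of Brace and Daykin [16]. To our knowledge, the characterization of the convergence time and the matching bounds in the number of spare games are new.

### B. Notation

Bold letters denote vectors, $[n]=\{1,\dots,n\}$, and $\mathcal N=[N]$. The vector $\boldsymbol x^S$ equals $\boldsymbol x$ on $S$ and zero elsewhere. With $H_2$ the binary entropy, we use the standard estimates
$$\sum_{i\le y}\binom ni\le\Big(\frac{en}{y}\Big)^y\quad(0<y\le n),\qquad \sum_{i\le\alpha n}\binom ni\le2^{H_2(\alpha)n}\quad(\alpha\le\tfrac12),\qquad \binom n{\lfloor n/2\rfloor}\ge\frac{2^n}{2\sqrt n}.$$

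## II. PROBLEM FORMULATION

Let $N>K\ge2$. At timestep $t=1,2,\dots$, player $n$ selects a game $g_n\in[K]$ and an action $x_n\in[0,1]$. We call $\boldsymbol g$ the *configuration* and $S_k(\boldsymbol g)=\{n:g_n=k\}$ the *coalition* of game $k$.

**Definition 1** ([1]). In a **Meta-ToW game**, each reward $u_n(\boldsymbol g,\boldsymbol x)$ is nonnegative, continuously differentiable in $\boldsymbol x$, and zero when $x_n=0$. For $m\ne n$, the derivative $\partial u_n/\partial x_m$ is negative on $(0,1)^N$ if $g_m=g_n$, and is zero if $g_m\ne g_n$.

Player $n$ observes $y_n(t)=u_n(\boldsymbol g(t),\boldsymbol x(t))+M_n(t)$. The noise is a martingale difference sequence with $|M_n(t)|\le\widehat M$, for some $\widehat M>0$. The players seek a profile with
$$u_n(\boldsymbol g,\boldsymbol x)\ge\lambda_n\quad\text{for all }n\in\mathcal N.\tag{1}$$

**Assumption 1.** The reward $u_n$ is determined by the game $g_n$, its coalition, and the actions of that coalition. It is $L$-Lipschitz in $\boldsymbol x$ under the maximum norm.

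Fix $\delta>0$. A nonempty coalition $S$ is *feasible in game $k$* if some actions in $(0,1)^S$ give every $n\in S$ a reward of at least $\lambda_n+\delta$ when $S$ is the coalition of game $k$. The following is Assumption 2(a) of [1].

**Assumption 2.** In some configuration, every nonempty coalition is feasible in its game.

We write $\mathcal C(N,K)$ for the class of instances satisfying both assumptions.

### A. Interchangeable Games

**Definition 2.** The games are **interchangeable** if there are functions $v_n$ such that $u_n(\boldsymbol g,\boldsymbol x)=v_n(\boldsymbol x^S)$, where $S$ is the coalition containing $n$.

Feasibility then does not depend on the game. It also passes to nonempty subsets, since lowering some actions to zero cannot hurt the other players.

For $2\le K_0\le K$, let $\mathcal C(N,K,K_0)$ consist of the interchangeable instances in $\mathcal C(N,K)$ that satisfy Assumption 2 with at most $K_0$ nonempty coalitions. Throughout,
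$$d=N-K,\qquad j=K-K_0.$$

The *minimax convergence time* $T^*$ of a class is the least $t$ for which some algorithm has the following guarantee: on every instance, with probability at least $1/2$, (1) holds at all timesteps from $t$ on. Whenever we refer to $T^*$, the parameters $\widehat M$, $\delta\le1$ and $L\ge440$ are fixed constants. Only timesteps are counted, and local computation is free. Our estimates of $T^*$ hold both for centralized algorithms and for distributed algorithms with a one-bit broadcast.

## III. APPLICATIONS

### A. Multi-Channel Power Control

In the power control model of [1], the games are channels and
$$u_n(\boldsymbol g,\boldsymbol x)=\frac{c_{n,n}x_n}{N_0+\sum_{m\ne n:\,g_m=g_n}c_{m,n}x_m}.\tag{2}$$
The gains do not depend on the channel, and a silent transmitter causes no interference. The games are therefore interchangeable, and spare games represent excess spectrum.

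Yates [5] allows the denominator to be any *standard interference function*. This is a positive nondecreasing function $I$ with $I(\alpha\boldsymbol x)<\alpha I(\boldsymbol x)$ for all $\alpha>1$. Our lower bound for all algorithms uses nonlinear functions of this kind. Our lower bound for Meta-ToP uses (2) itself.

### B. Task Allocation

The task allocation reward of [1], with offset $\alpha_g=1$, is $\beta_{n,k}x_n\ln(1+z)/z$. Here $z=\sum_{m\in S_k(\boldsymbol g)}\beta_{m,k}x_m$, and $\beta_{m,k}>0$ is the proficiency of agent $m$ at task $k$. Assumption 1 holds for a suitable $L$. The proficiencies depend on the task, so the relevant class is $\mathcal C(N,K)$.

## IV. LOWER BOUNDS AND A MATCHING ALGORITHM

### A. A Lower Bound for All Algorithms

Think of the unknown feasible configuration as a coloring $\chi:\mathcal N\to[K_0]$, drawn from a distribution $\mu$. Let $\mu[S]$ be the probability that $\chi$ is constant on $S$, with $\mu[\emptyset]=1$.

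If a coalition $S$ turns out to be infeasible, colorings of total mass $\mu[S]$ are ruled out. The players do not control which coalition fails. They should therefore try a configuration in which every $\mu[S_k(\boldsymbol g)]$ is large.

**Definition 3.** The **switching number** $Q=Q(N,K,K_0)$ is given by
$$\frac1Q=\min_\mu\ \max_{\boldsymbol g\in[K]^N}\ \min_{k\in[K]}\ \mu[S_k(\boldsymbol g)].\tag{3}$$

The minimum is attained by compactness. It is positive because some coloring has mass at least $K_0^{-N}$ and can serve as $\boldsymbol g$. Since $N>K$, the uniform $\mu$ shows that $Q>1$.

Real-valued rewards could reveal much more than the identity of a failed coalition. Our first result shows that in the worst case they do not.

**Theorem 1.** *Let $\lambda_n=\delta=1$ and $L=440$. Consider randomized centralized algorithms that control all players and observe all rewards without noise.*

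*(a) There is a distribution on $\mathcal C(N,K,K_0)$ under which any such algorithm satisfies (1) at one or more of its first $t$ timesteps with probability at most $Kt/Q$. Each of these instances has $v_n(\boldsymbol x)=x_n/I(\boldsymbol x)$ for a smooth standard interference function $I$.*

*(b) There is a distribution on $\mathcal C(N,K)$ under which this probability is at most $8t\sqrt N/2^N$.*

### B. The Elimination Algorithm

The players keep a common list of candidate solutions and delete some after each failure.

- For $\mathcal C(N,K,K_0)$, the candidates are $\mathcal H=[K_0]^N$. A pair $(k,S)$ *eliminates* the candidates that are constant on $S$. Set $\overline Q=Q$.
- For $\mathcal C(N,K)$, the candidates are $\mathcal H=[K]^N$. A pair $(k,S)$ *eliminates* the candidates $\chi$ with $S_k(\chi)=S$. Set $\overline Q=K2^N$.

Within a configuration, actions rise from zero as in [1], [2]. We average the rewards in stages and lower the threshold slightly after each stage, so that a coalition that has stopped stays stopped. The timing of the broadcast bit identifies the game that failed.

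Each player knows the class, its parameters, its own index and its own target, and the players share a clock. For $p\in(0,1/2]$, define
$$J=\lceil\overline QN\ln K\rceil,\qquad h=\frac{\delta}{2L},\qquad R=\Big\lfloor\frac Nh\Big\rfloor+1,\qquad\gamma=\frac{\delta}{12R},\qquad\theta_i=\frac\delta2-2i\gamma,$$
$$\Lambda=\ln\frac{4NRJ}{p},\qquad\tau=\Big\lceil\frac{2\widehat M^2\Lambda}{\gamma^2}\Big\rceil,\qquad A=\frac{4\widehat M^2\Lambda}{\delta}.$$

---

**Algorithm 1: Elimination**

**Initialization:** $V=\mathcal H$.

**In each trial, each player $n$:**

1. Computes the lexicographically first $\boldsymbol g$ for which every pair $(k,S_k(\boldsymbol g))$ with $S_k(\boldsymbol g)\ne\emptyset$ would eliminate at least $|V|/\overline Q$ members of $V$. It joins game $g_n$ with $x_n=0$.
2. In stage $i=1,\dots,R$, holds its action for $\tau$ timesteps. If its average observation is below $\lambda_n+\theta_i$, it increases $x_n$ by $h$ when $x_n+h\le1$, and raises an *alarm* otherwise.
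3. After stage $R$, holds its action. It raises an alarm if the sum of $\lambda_n+\delta/8-y_n(t)$ since the end of stage $R$ reaches $A$.
4. After raising an alarm, holds its action and broadcasts a bit as soon as $t\equiv g_n\pmod K$.
5. Ends the trial at the first broadcast by any player, and drops any pending alarm. If that broadcast occurs at $t\equiv k\pmod K$, it deletes from $V$ the candidates eliminated by $(k,S_k(\boldsymbol g))$. If $V$ becomes empty, it resets $V=\mathcal H$.

---

Simultaneous broadcasts are heard as one bit. Lemma 3 shows that the configuration in step 1 exists.

**Theorem 2.** *Run Algorithm 1 on any instance of the corresponding class, with any $L,\delta,\widehat M>0$.*

*(a) With probability at least $1-p$, the profile is constant and satisfies (1) from timestep $J(R\tau+K)$ on. This time is at most $\overline Q$ times a polynomial in $N$, $L/\delta$, $\widehat M/\delta$ and $\ln(1/p)$.*

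*(b) With probability 1, the profile is eventually constant and satisfies (1). The expected number of switches, and of broadcast bits, is at most $2J$.*

### C. The Value of Spare Games

By Theorems 1 and 2, the time $T^*$ for $\mathcal C(N,K,K_0)$ equals $Q$ up to a polynomial factor. To state our estimates of $Q$, let
$$\Gamma=\frac{(N-K)\,\ln\min\{K_0,\,j+2\}}{j+1}.$$

**Theorem 3.** *Let $2\le K_0\le K<N$.*

*(a) If $j=0$, then $2^d/\sqrt{d+2}\le Q\le N(K+2)2^{d-1}$.*

*(b) If $j\ge1$, then $Q\le N\cdot1.71^N$.*

*(c) There are an absolute constant $C$ and a sequence $\varepsilon_j\to0$, depending only on $j$, such that for all $j\ge0$,*
$$\max\{\tfrac12,\,1-\varepsilon_j\}\,\Gamma\ \le\ \ln Q\ \le\ (1+\varepsilon_j)\,\Gamma+C\ln N.$$

Theorems 1–3 together give the table in Section I. They also show that $T^*$ for $\mathcal C(N,K,K_0)$ is polynomial in $N$ if and only if $\Gamma=O(\ln N)$. For $K_0=2$, this condition reads $K=\Omega(N/\ln N)$.

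### D. Comparison with Meta Tug-of-Peace

In Meta-ToP [1, Algorithm 3], the players start with zero actions in independent uniformly chosen games. Player $n$ draws $\overline\lambda_n\in[\lambda_n,\lambda_n+\delta]$. At each timestep it adds $\eta(t)(\overline\lambda_n-y_n(t))$ to its action and projects onto $[0,1]$. The stepsizes are positive and satisfy $\sum_t\eta(t)^2<\infty$.

A *switch* occurs when some action reaches 1, and all actions are then reset to zero. Each player independently leaves its game with probability $\rho$ if an action in that game reached 1, and with probability $\varphi$ otherwise. A player that leaves picks one of the other games uniformly.

**Theorem 4.** *Fix $2\le K_0\le K$, probabilities $\rho,\varphi\in(0,1)$, a noise bound and a stepsize sequence. For every large multiple $N$ of $K_0$, there is a power control game (2) in $\mathcal C(N,K,K_0)$, with $\lambda_n=\delta=1$ and $L=O(N)$, for which the following holds with probability at least $1-1/N$. Before (1) is first satisfied, Meta-ToP makes at least $K_0^N/N^{O(1)}$ switches and spends at least $K_0^{2N}/N^{O(1)}$ timesteps. If $\eta(t)=1/(t+t_0)$, it spends at least $\exp(K_0^N/N^{O(1)})$ timesteps.*

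The implied constants depend on the fixed parameters. The base $K_0$ in these bounds is the same for every number of spare games. On the same instances, Algorithm 1 takes at most $QN^{O(1)}$ timesteps with probability at least $1-1/N$.

## V. CONVERGENCE ANALYSIS

Fix a minimizer $\mu_*$ in (3). Call a set $S$ *likely* if $\mu_*[S]>1/Q$, and let $\mathcal B$ be the family of likely sets. An *obstacle* is an inclusion-minimal set that is not likely. The next lemma underlies both the hard instances and the upper estimates of $Q$.

**Lemma 1.** *(a) The family $\mathcal B$ is closed under subsets and contains all singletons. No $K$ or fewer likely sets cover $\mathcal N$.*

*(b) Let $W$ be obtained from $\mathcal N$ by removing at most $j$ likely sets. Then $W$ contains at least $Q$ obstacles.*

*Proof.* (a) The first two claims hold because $\mu_*[S]$ is nonincreasing in $S$ and $Q>1$. A cover by at most $K$ likely sets could be shrunk to a configuration in which all coalitions are likely. This contradicts the choice of $\mu_*$.

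(b) By (a), $K_0$ likely sets cannot cover $W$. So every coloring has a color class whose intersection with $W$ is not likely. The coloring is then constant on some obstacle in $W$. For each obstacle, this event has $\mu_*$-probability at most $1/Q$, and the union bound gives the claim. ∎

In particular, $Q\le2^N$.

### A. Analysis of the Hard Instances

For a family $\mathcal D$ of subsets of $\mathcal N$ that contains $\emptyset$, define
$$F_{\mathcal D}(\boldsymbol z)=\max_{T\notin\mathcal D}\ \min_{m\in T}z_m,$$
with $F_{\mathcal D}=0$ if $\mathcal D$ contains every set. This function is nondecreasing, positively homogeneous, and 1-Lipschitz under the maximum norm.

For a coloring $\chi$, let $\mathcal B_\chi$ consist of the likely sets together with all sets on which $\chi$ is constant. Let $\nu=1/20$, and let $\boldsymbol\xi$ have a smooth density on $\mathbb R^N$ supported in $[0,\nu]^N$. Define
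$$I_0(\boldsymbol x)=\nu+\frac\nu N\sum_mx_m+\mathbb E\,F_{\mathcal B}(\boldsymbol x+\boldsymbol\xi),$$
$$I_\chi(\boldsymbol x)=\nu+\frac\nu N\sum_mx_m+\mathbb E\min\big\{F_{\mathcal B}(\boldsymbol x+\boldsymbol\xi),\ F_{\mathcal B_\chi}(\boldsymbol x+\boldsymbol\xi)+\nu\big\}.$$
*Instance $\chi$* has $v_n=x_n/I_\chi$, and the *reference instance* has $v_n=x_n/I_0$. The offset $\nu$ inside the minimum prevents the smoothing from spreading information about $\chi$.

**Lemma 2.** *Let $\lambda_n=\delta=1$ and $L=440$.*

*(a) Instance $\chi$ belongs to $\mathcal C(N,K,K_0)$, and $I_\chi$ is a smooth standard interference function.*

*(b) No profile satisfies (1) in the reference instance.*

*(c) For each fixed $\boldsymbol x$, if $\chi\sim\mu_*$, then $P\big(I_\chi(\boldsymbol x)\ne I_0(\boldsymbol x)\big)\le1/Q$.*

*Proof.* (a) Convolution with the density of $\boldsymbol\xi$ makes $I_\chi$ smooth. On nonnegative vectors, $I_\chi\ge\nu$ and all its partial derivatives are at least $\nu/N$. Hence $\partial v_n/\partial x_m<0$ for $m\ne n$ whenever $x_n>0$, and Definition 1 holds. Since $I_\chi$ is $(1+\nu)$-Lipschitz, the Lipschitz constant of $v_n$ is at most $1/\nu+(1+\nu)/\nu^2=440$.

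Let $S$ be a color class of $\chi$, and let $\boldsymbol x$ equal $1/2$ on $S$ and zero elsewhere. Every $T\notin\mathcal B_\chi$ has a member outside $S$, so $F_{\mathcal B_\chi}(\boldsymbol x+\boldsymbol\xi)\le\nu$. Thus $I_\chi(\boldsymbol x)\le4\nu<1/4$, and every member of $S$ receives more than 2. So each nonempty color class is feasible.

For $\alpha>1$ we have $\alpha\boldsymbol x+\boldsymbol\xi\le\alpha(\boldsymbol x+\boldsymbol\xi)$. Monotonicity and homogeneity give
$$I_\chi(\alpha\boldsymbol x)\le\alpha I_\chi(\boldsymbol x)-(\alpha-1)\nu,\tag{4}$$
so $I_\chi$ is standard.

(b) By Lemma 1(a), every configuration has a coalition $S\notin\mathcal B$. If $n\in S$ has the smallest action in $S$, then $x_n\le F_{\mathcal B}(\boldsymbol x^S)<I_0(\boldsymbol x^S)$. Its reward is below 1.

(c) Fix $T\notin\mathcal B$ attaining the maximum in $F_{\mathcal B}(\boldsymbol x)$. With probability at least $1-1/Q$, the coloring $\chi$ is not constant on $T$. Then $T\notin\mathcal B_\chi$, and for every value of $\boldsymbol\xi$,
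$$F_{\mathcal B_\chi}(\boldsymbol x+\boldsymbol\xi)+\nu\ \ge\ F_{\mathcal B}(\boldsymbol x)+\nu\ \ge\ F_{\mathcal B}(\boldsymbol x+\boldsymbol\xi).$$
Hence $I_\chi(\boldsymbol x)=I_0(\boldsymbol x)$. ∎

These instances also satisfy the nondegeneracy condition in Assumption 2(b) of [1]. Writing $I=I_\chi$, the Jacobian of a coalition is $I^{-1}(\mathrm{Id}-\boldsymbol x\nabla I^{\mathsf T}/I)$. Inequality (4) gives $\boldsymbol x\cdot\nabla I\le I-\nu$, so all its eigenvalues are real and positive.

***Proof of Theorem 1.*** (a) Draw $\chi\sim\mu_*$. Fix the algorithm's internal randomness and run it for $t$ timesteps on the reference instance. This run does not depend on $\chi$, and it evaluates $I_0$ at no more than $Kt$ vectors.

By Lemma 2(c), $I_\chi$ agrees with $I_0$ at all of these vectors with probability at least $1-Kt/Q$. On that event, induction on time shows that the algorithm plays the same profiles and receives the same rewards in instance $\chi$. By Lemma 2(b), none of these profiles satisfies (1). Averaging over the internal randomness proves (a).

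(b) Use the construction for $(N,2,2)$ in games 1 and 2. In each game $k\ge3$, use the reward $x_n/(1+N^{-1}\sum_{m\in S_k(\boldsymbol g)}x_m)$, which is always below 1. The resulting instances lie in $\mathcal C(N,K)$, and the reference instance still has no solution. Only two games depend on $\chi$, so the argument above gives the bound $2t/Q(N,2,2)$. By Theorem 3(a), proved independently below, this is at most $8t\sqrt N/2^N$. ∎

### B. Analysis of the Elimination Algorithm

**Lemma 3.** *For every nonempty $V\subseteq\mathcal H$, the configuration in step 1 exists. Moreover, some $\chi_*\in\mathcal H$ is eliminated only by pairs $(k,S)$ with $S$ empty or feasible in game $k$.*

*Proof.* For interchangeable games, apply (3) to the uniform distribution on $V$. Let $\chi_*$ be a feasible configuration with its occupied games relabeled into $[K_0]$. Every nonempty subset of one of its coalitions is feasible.

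In the general case there are $K2^N$ pairs $(k,S)$. Those that eliminate fewer than $|V|/\overline Q$ candidates each cannot together eliminate all of $V$. Any candidate that survives them serves as $\boldsymbol g$. Let $\chi_*$ be the configuration in Assumption 2. ∎

Consider the noise from the start of a trial onward, including timesteps after the trial has ended. Call the trial *clean* if the following hold for every player $n$:

- In each of the first $R$ blocks of $\tau$ timesteps, the average of $M_n$ has absolute value at most $\gamma$.
- For every $\ell\ge1$, the sum of $-M_n$ over the first $\ell$ timesteps after these blocks is less than $A+\ell\delta/8$.

**Lemma 4.** *Given the history before a trial, it is clean with probability at least $1-p/J$. In a clean trial:*

*(a) if no alarm is raised during the $R$ stages, then none is ever raised and the final profile satisfies (1);*

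*(b) no member of a feasible coalition raises an alarm.*

*Proof.* By the Azuma–Hoeffding inequality, each block average violates its condition with probability at most $2e^{-\Lambda}$. For the second condition, let $\zeta=\delta/(4\widehat M^2)$. By Hoeffding's lemma, $\exp\big(\zeta\sum(-M_n-\delta/8)\big)$ is a supermartingale. By Ville's inequality, it reaches $e^{\zeta A}=e^\Lambda$ with probability at most $e^{-\Lambda}$. The total failure probability is at most $3NRe^{-\Lambda}\le p/J$.

Now assume that the trial is clean. Call a player *unsatisfied* in stage $i$ if its average observation is below $\lambda_n+\theta_i$.

Suppose that a coalition $S$ completes all $R$ stages without an alarm. Its members make fewer than $R$ increases in total, so in some stage $i$ none of them is unsatisfied. Their true rewards are then at least $\lambda_n+\theta_i-\gamma$. While their actions stay fixed, their later averages are at least $\lambda_n+\theta_i-2\gamma=\lambda_n+\theta_{i+1}$. Hence none of them is unsatisfied again, and their final rewards are at least
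$$\lambda_n+\theta_R-\gamma\ge\lambda_n+\delta/4.$$
After $\ell$ further timesteps, the sum in step 3 is at most $-\ell\delta/8-\sum M_n<A$. So no member of $S$ ever raises an alarm. This proves (a).

For (b), let $S$ be feasible with witness $\hat{\boldsymbol x}\in(0,1)^S$. We show by induction that $\boldsymbol x\le\hat{\boldsymbol x}$ on $S$, which holds initially. An unsatisfied $n\in S$ has true reward below $\lambda_n+\theta_i+\gamma<\lambda_n+\delta/2$. If it alone moved to $\hat x_n$, its reward would be at least $\lambda_n+\delta$, by monotonicity in the other actions.

The Lipschitz bound therefore gives $\hat x_n-x_n>\delta/(2L)=h$. So the player increases its action, stays below $\hat x_n$, and raises no alarm. The preceding argument rules out alarms after stage $R$. ∎

***Proof of Theorem 2.*** Call the period between resets of $V$ an *epoch*. Each failed trial multiplies $|V|$ by at most $1-1/\overline Q$, and $K^N(1-1/\overline Q)^J<1$. An epoch therefore contains at most $J$ trials. Given the history before the epoch, all of them are clean with probability at least $1-p$.

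On that event, Lemmas 3 and 4(b) show that $\chi_*$ is never deleted, so the last trial of the epoch never ends. By Lemma 4(a), each earlier trial lasts at most $R\tau+K$ timesteps, and the last trial satisfies (1) after its $R$ stages. Applying this to the first epoch gives the time in (a). The polynomial bound follows from the parameter definitions, since $\ln J=O(N)$.

Each epoch ends with conditional probability at most $p\le1/2$. The expected number of trials is thus at most $2J$, and almost surely some trial lasts forever. Its profile is eventually constant. If that profile had $u_n<\lambda_n$, the strong law for bounded martingale differences would drive the sum in step 3 to infinity, ending the trial. This proves (b). ∎

### C. Analysis of the Switching Number

We start with lower bounds. A player has a *private color* if no other player ever receives that color. In a configuration where every $\mu[S_k(\boldsymbol g)]$ is positive, each such player must be alone in its game.

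**Lemma 5.** *For every integer $q$ with $2\le q\le K_0$, we have $Q\ge q^{d/(q+j)}$. If $j=0$, then also $Q\ge2^d/\sqrt{d+2}$.*

*Proof.* Give $K_0-q$ players private colors. Color the other $d+j+q$ players independently and uniformly with the remaining $q$ colors. If all coalitions have positive probability, these players share at most $q+j$ games. One of their coalitions $S$ has $|S|\ge1+d/(q+j)$, and so $\mu[S]=q^{1-|S|}\le q^{-d/(q+j)}$.

For $j=0$, give $K-2$ players private colors. Split the other $w=d+2$ players uniformly into two color classes of sizes $\lceil w/2\rceil$ and $\lfloor w/2\rfloor$. They share at most two games, so one coalition $S$ contains at least $\lceil w/2\rceil$ of them. The coloring is constant on $S$ only if $S$ is a color class. Hence
$$\mu[S]\le2\Big/\binom w{\lfloor w/2\rfloor}\le\frac{\sqrt{d+2}}{2^d}.\qquad∎$$

For upper bounds, we assign likely sets to the spare games and count the obstacles that remain.

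**Lemma 6.** *For every $j\ge0$, we have $Q\le N^2\big(2e(j+1)\big)^{d/(j+1)}$.*

*Proof.* Disjoint nonempty likely sets $T_1,T_2,\dots$ must satisfy
$$\sum_i(|T_i|-1)<d.\tag{5}$$
Otherwise, adding singletons would give a cover by at most $N-d=K$ likely sets.

Let $U$ be the union of a maximal family of disjoint likely pairs. By (5), $|U|<2d$. By maximality, a likely set has at most one player outside $U$, so an obstacle has at most two.

Let $s=\lceil d/(j+1)\rceil+1$. Remove from $\mathcal N$ a maximal family of disjoint likely sets of size $s$. By (5), this family has at most $j$ members. The remainder $W$ contains no likely set of size $s$, so its obstacles have between 2 and $s$ players.

From each such obstacle delete two players, including any outside $U$. What remains is a subset of $U$ of size at most $s-2\le d/(j+1)$. Lemma 1(b) gives
$$Q\le N^2\sum_{i\le d/(j+1)}\binom{2d}i\le N^2\big(2e(j+1)\big)^{d/(j+1)}.\qquad∎$$

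When $K_0$ is much smaller than $j$, every coloring has a large color class, and a better bound is available.

**Lemma 7.** *Let $a\ge9$ be an integer with $a^2K_0<j$, and let $b=\lceil N/(j-a^2K_0)\rceil$. Then $Q\le N\big(aK_0/(a-1)\big)^b$.*

*Proof.* We may assume that $Q>(aK_0/(a-1))^b$. Consider any set of $w\ge aK_0b$ players. Under every coloring, at least $w/K_0$ of them share a color. A uniformly chosen $b$-element subset has only that color with probability at least
$$\Big(\frac{w/K_0-b}{w}\Big)^b\ge\Big(\frac{a-1}{aK_0}\Big)^b>\frac1Q.$$
Averaging over $\mu_*$ shows that some $b$-element subset is likely.

We can therefore remove disjoint likely sets of size $b$ until fewer than $aK_0b$ players remain. This uses at most $N/b\le j-a^2K_0$ sets. Next, remove likely sets of size $\lceil b/a\rceil$ for as long as possible. This uses at most $a^2K_0$ further sets.

Lemma 1(b) applies to the remainder, whose obstacles have at most $\lceil b/a\rceil$ players. Deleting one player from each obstacle gives
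$$Q\le N\sum_{i\le b/a}\binom{aK_0b}{i}\le N(ea^2K_0)^{b/a}\le NK_0^b.$$
The last step uses $ea^2\le2^{a-1}$ for $a\ge9$. ∎

Finally, we use the following covering theorem. It is restated for complements in [17, Theorem 1].

**Lemma 8** (Brace and Daykin [16]). *Let $N>K\ge2$. If a family of subsets of $[N]$ has union $[N]$, but no $K$ of its members cover $[N]$, then it has at most $(K+2)2^{N-K-1}$ members.*

***Proof of Theorem 3(a).*** The lower bound is in Lemma 5. Each obstacle is a likely set together with one more player. Lemmas 1 and 8 give $Q\le N|\mathcal B|\le N(K+2)2^{d-1}$. ∎

***Proof of Theorem 3(b).*** Let $\alpha=0.227$ and $s=\lceil\alpha N\rceil$. If a likely set of size $s$ exists, remove it. Lemma 1(b) then gives $Q\le2^{N-s}\le2^{0.773N}$. Otherwise, every obstacle has at most $s$ players, and $Q\le N2^{H_2(\alpha)N}$. The claim follows from $H_2(0.227)<0.773$ and $2^{0.773}<1.71$. ∎

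***Proof of Theorem 3(c).*** Every $o(1)$ below tends to zero as $j\to\infty$, uniformly in $N$ and $K_0$.

Lemma 5 with $q=\min\{K_0,j+2\}$ gives $\ln Q\ge\Gamma/2$. For large $j$, take $q=\min\{K_0,\lceil j/\ln j\rceil\}$ instead. Then $q+j=(1+o(1))(j+1)$ and $\ln q\ge(1-o(1))\ln\min\{K_0,j+2\}$. Hence $\ln Q\ge(1-o(1))\Gamma$.

For the upper bound, let $j$ be large. If $K_0\ge j/\ln j$, then $\ln(2e(j+1))=(1+o(1))\ln\min\{K_0,j+2\}$. Lemma 6 gives $\ln Q\le(1+o(1))\Gamma+2\ln N$.

If $K_0<j/\ln j$, apply Lemma 7 with $a=\lfloor(j/K_0)^{1/3}\rfloor$. Then $a\to\infty$ uniformly, and $a^2K_0\le j/a$. Since $N\le d+2j$, we have $b\le(1+o(1))d/(j+1)+4$. Therefore
$$\ln Q\le\ln N+b\Big(\ln K_0+\frac1{a-1}\Big)\le(1+o(1))\Gamma+C\ln N.$$

For each of the finitely many remaining $j$, Lemma 6 gives the upper bound with $\varepsilon_j=\log_2(2e(j+1))$. ∎

### D. Analysis of the Meta-ToP Algorithm

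***Proof of Theorem 4.*** Divide the players into $K_0$ equal groups. In (2), take $N_0=1/8$ and $c_{n,n}=1$. For $m\ne n$, take $c_{m,n}=1/(4N)$ within a group and $c_{m,n}=1$ across groups. The rewards are $O(N)$-Lipschitz. If each group has its own channel and all actions equal $1/2$, every reward is at least 2.

If players from different groups share a channel, the one with the smaller action has reward below 1. So (1) requires the configuration to *respect* some map $\sigma:[K]\to[K_0]$, meaning that all players in channel $k$ belong to group $\sigma(k)$.

At a switch, let $D\subseteq[K]$ be the set of games in which an action reached 1. The players move independently according to a common stochastic matrix $P_D$. Its entries are at least
$$\kappa=\min\Big\{1-\rho,\ 1-\varphi,\ \frac\rho{K-1},\ \frac\varphi{K-1}\Big\}>0.$$
Generate each move from the current game, the set $D$, and a fresh uniform variable indexed by the player and the switch. Let $\ell=\lceil\kappa^{-1}\ln(K_0N)\rceil$.

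Fix $i\ge\ell$ and condition on the history through switch $i-\ell$. Fix also a *deterministic* sequence $D_1,\dots,D_\ell$, and use it with the uniform variables of the next $\ell$ switches. The players then move independently according to $P=P_{D_1}\cdots P_{D_\ell}$.

Two copies of this chain can be coupled with probability at least $\kappa$ at each step. Hence every row of $P$ is within $(1-\kappa)^\ell\le1/(K_0N)$ of the first row $\pi$ in total variation. The final configuration therefore respects a given $\sigma$ with probability at most
$$\prod_{r=1}^{K_0}\Big(\pi(\sigma^{-1}(r))+\frac1{K_0N}\Big)^{N/K_0}\le\Big(\frac{1+1/N}{K_0}\Big)^N\le eK_0^{-N},$$
by the inequality of arithmetic and geometric means.

However the actual sets $D$ depend on the history, they form one of at most $2^{K\ell}$ sequences. Take a union bound over these sequences and over $\sigma$. The probability that switch $i$ occurs and produces a configuration respecting some $\sigma$ is at most
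$$e\,2^{K\ell}K_0^{K-N}=N^{O(1)}K_0^{-N}.$$

For $0\le i<\ell$, start instead from the uniform initial configuration. For each deterministic sequence of sets, the players' games are independent with a common law $\pi$, so the same bound holds. A union bound over $i$ proves the claim about the number of switches.

Finally, an action increases by at most $(2+\widehat M)\eta(t)$ at timestep $t$. Each switch requires some action to rise from 0 to 1 since the previous reset. The number of switches by time $t$ is thus at most
$$(2+\widehat M)\sum_{s\le t}\eta(s).$$
This is $O(\sqrt t)$ by the Cauchy–Schwarz inequality, and it is $O(\ln t)$ when $\eta(s)=1/(s+t_0)$. Both time bounds follow. ∎

## VI. CONCLUSIONS

For Meta-ToW games with local Lipschitz rewards and fixed slack, we determined how far switching mechanisms can be improved in the worst case. Elimination is exponentially faster than Meta-ToP, and a central server with noiseless observations can gain at most a further polynomial factor. For interchangeable games, spare games shrink the exponent, and we found its leading constant when their number is large.

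For fixed $K_0$ and fixed $j\ge1$, the time equals the switching number up to polynomial factors, but we have not found its exact exponential base. Theorem 1 uses nonlinear interference, so it does not exclude faster algorithms that exploit the linear form (2). It is also open whether the optimal time can be attained with polynomial memory per player.
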